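\documentclass[11pt,a4paper]{article}

\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\E}{{\mathbb{E}}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\lin}{{\rm lin}}

\title{\Large \bf The exact profit guarantee of linear contracts under
competition, adverse selection and moral hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A CARA agent with one of $n$ privately known productivities controls the drift of a Brownian output process. Her marginal effort cost is convex and vanishes at zero. Her reservation utility is nonnegative and derives from a rival's linear contracts, which pay each type at most a share $\lambda$ of her output in expectation. We show that the worst-case ratio between the profit of the best linear menu and that of the best unrestricted menu is exactly $\min\{R_n,1-\lambda\}$, where $R_2=(\sqrt5-1)/2$ and $R_n$ decreases to $1/2$. In particular, linear menus need not be optimal in this model. Without convexity of marginal cost, the worst-case ratio at zero reservation utilities is $1/n$.
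\end{abstract}

\section{Introduction}

This note determines how much profit a principal can lose by offering only linear contracts when she faces moral hazard, private information and a competitor. Models of competition for talent, such as those of \citet{BT} and \citet{BFPW}, work with a fixed wage and a piece rate. It is therefore of interest to know what this restriction costs.

If the agent's type is known, it costs nothing in the Brownian model of \citet{HM}. \citet{Sung} derives linear menus in a related model with adverse selection. \citet[Proposition 2]{Packham} states that linear menus remain optimal with two types, convex marginal effort cost and type-dependent reservation utilities. Our examples satisfy the assumptions of that proposition and show that it does not hold as stated. Its proof passes to deterministic controls, whereas a bonus rate that reacts to output can treat an imitator very differently from the type for whom it is designed. We make no claim about Sung's model.

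We find the best approximate statement that can take the place of optimality. Suppose that marginal cost is convex and vanishes at zero, and that the outside options are linear contracts with a wage share of at most $\lambda$. With two types, linear menus always earn the fraction $\min\{(\sqrt5-1)/2,\,1-\lambda\}$ of the optimal profit, and no larger fraction can be guaranteed. We also obtain the exact constant for every finite number of types. It never falls below $\min\{1/2,1-\lambda\}$, whatever the risk aversion, the volatility and the distribution of types. Convexity of marginal cost is essential for this: without it, the guarantee for $n$ types is $1/n$ even in the absence of competition.

Optimal screening in continuous time is characterized through stochastic control by \citet{CWY} and \citet{AEH}. The performance of simple contracts is studied by \citet{Rogerson} in procurement and by \citet{BPS} under pure moral hazard. Closest in aim are the worst-case bounds for linear contracts of \citet{DRT}, \citet{GSW}, \citet{CMG} and \citet{ADLT}. These concern a single principal and a risk-neutral agent with limited liability, and they depend on the number of actions or types, or on the type distribution. \citet{BHM} obtain a distribution-free share of the surplus in nonlinear pricing with isoelastic cost. We borrow two devices from this literature: the comparison with a full-information benchmark, and extremal instances with geometrically separated scales. The new difficulty is that steepening a contract raises both a risk premium and the rents of higher types, while the profit to be guaranteed is net of a type-dependent outside option.

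\section{The model}

We use the model of \citet{Packham}, with finitely many types $0<\theta_1<\dots<\theta_n$ that occur with probabilities $p_i>0$. An agent of type $i$ who exerts effort $\mu$ generates the output
\[
\dd Z_t=\theta_i\mu_t\,\dd t+\sigma\,\dd W_t,\qquad Z_0=0,\quad 0\le t\le1,
\]
where $\sigma>0$. We adopt the usual weak formulation. Thus $Z$ is the canonical process, effort is any bounded, nonnegative, progressively measurable process, and it determines by Girsanov's theorem the measure under which $W$ is a Brownian motion.

A contract is a measurable function $S$ of the output path. The principal is risk neutral and receives $Z_1-S$. The agent has constant absolute risk aversion $\rho>0$, so that her certainty equivalent is
\[
V_i(S)=\sup_\mu\Big\{-\frac1\rho\ln\E\exp\Big(-\rho\Big[S-\int_0^1c(\mu_t)\,\dd t\Big]\Big)\Big\}.
\]
We write $r=\rho\sigma^2$ and make two assumptions on the effort cost.
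\begin{itemize}
\item[(A1)] $c\in C^2[0,\infty)$, $c(0)=c'(0)=0$, and $c'$ is strictly increasing and unbounded.
\item[(A2)] $c'$ is convex.
\end{itemize}
Assumption (A2) is Packham's condition $c'''\ge0$. The requirement $c'(0)=0$ makes the agent's first-order condition, which that paper uses as an equality, solvable at every positive bonus rate.

Let $m$ be the inverse of $c'$, extended by zero to negative arguments, and put
\begin{gather*}
y_i(b)=\theta_i\,m(\theta_ib),\qquad
G_i(b)=\max_{\mu\ge0}\{b\theta_i\mu-c(\mu)\}=\int_0^by_i(x)\,\dd x,\\
f_i(b)=(1-b)y_i(b)+G_i(b)-\tfrac r2b^2,\qquad s_i=\max_bf_i(b).
\end{gather*}
We denote the linear contract $a+bZ_1$ by $(a,b)$. By Proposition \ref{prop:agent} below, $y_i(b)$ is the expected output under this contract, and $f_i(b)$ is the surplus net of effort cost and risk premium. Since $f_i(b)\le G_i(1)-rb^2/2$, with equality at $b=1$, the maximum $s_i$ is attained in $[0,1]$, and
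\begin{equation}\label{eq:s}
0\le s_i\le G_i(1)\le y_i(1).
\end{equation}

Type $i$ has an outside option with certainty equivalent $w_i$. We say that \emph{competition has intensity at most} $\lambda\in[0,1]$ if there are linear contracts $\hat C_i=(\hat a_i,\hat b_i)$ with $\hat b_i\ge0$ such that, for every $i$,
\begin{equation}\label{eq:rival}
w_i=V_i(\hat C_i)=\max_jV_i(\hat C_j)\ge0,\qquad
\hat a_i+\hat b_i\,y_i(\hat b_i)\le\lambda\,y_i(\hat b_i).
\end{equation}
This holds, for example, if a rival who values a unit of output at $\lambda$ posts a linear menu and makes no loss on any type. Not working corresponds to the contract $(0,0)$. The case $\lambda=0$ is that of a monopsonist, with $w_i=0$ for all $i$.

\section{The principal's problem}

\begin{problem}\label{problem}
Choose contracts $S_1,\dots,S_n$ and efforts $\mu^1,\dots,\mu^n$ to maximize $\sum_ip_i\pi_i$, where $\pi_i=\E[Z_1-S_i]$ is computed for type $i$ under $\mu^i$, subject to
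\begin{enumerate}[(1)]
\item $\mu^i$ attains $V_i(S_i)$, and $S_i$ is integrable under the resulting measure;
\item $V_i(S_i)\ge V_i(S_j)$ for all $i,j$; \hfill (ICC)
\item $V_i(S_i)\ge w_i$ for all $i$. \hfill (PC)
\end{enumerate}
\end{problem}

Let $\Pi$ be the supremum in Problem \ref{problem}, and let $\Pi^\lin$ be the supremum over menus of linear contracts. Under \eqref{eq:rival}, neither value changes if the principal may exclude types. Indeed, giving an excluded type a copy of her outside contract preserves all constraints and yields a nonnegative profit.

The constants in our result come from the following recursion. For $0\le\ell\le1/2$, set
\begin{equation}\label{eq:rec}
\kappa_0=0,\qquad \kappa_j=1-\sqrt{\ell-\kappa_{j-1}^2}\quad\text{as long as }\kappa_{j-1}\le\ell .
\end{equation}
Lemma \ref{lem:rec} shows that there is exactly one value $\ell=\ell_n$ for which $\kappa_{n-1}=\ell$. Put $R_n=1-\ell_n$. Then
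\[
R_2=\frac{\sqrt5-1}2,\qquad R_3\approx0.565,\qquad R_4\approx0.542,\qquad
R_n=\frac12+\frac{\pi^2+o(1)}{8n^2}.
\]
We call a contract \emph{kinked} if it is the minimum of two linear contracts with slopes in $[0,1]$.

\begin{theorem}\label{thm}
Let $n\ge2$ and $\lambda\in[0,1]$. Over all instances with at most $n$ types that satisfy (A1), (A2), \eqref{eq:rival} and $\Pi>0$,
\[
\inf\frac{\Pi^\lin}{\Pi}=\min\{R_n,\,1-\lambda\}.
\]
The infimum is approached with the single cost function $c(\mu)=\e^\mu-1-\mu$, with any prescribed $\rho>0$, and with menus of kinked contracts in place of optimal menus.
\end{theorem}

The two terms reflect the two directions of imitation. The constant $R_n$ arises because a linear contract cannot cap what a high type earns by imitating a low type. The term $1-\lambda$ arises because a linear contract can deter a low type only by exposing the high type to risk at all output levels.

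Section \ref{sec:agent} bounds $\Pi$ by the profit with known types. Section \ref{sec:linear} constructs a linear menu that earns the stated fraction of this bound, and Section \ref{sec:kinked} gives the matching examples.

\section{The agent's choice of drift}\label{sec:agent}

The two results of this section are standard, see \citet{HM} and \citet{SS}. We include proofs for our class of contracts. Only (A1) is used. Stochastic exponentials are denoted by $\mathcal E$.

\begin{proposition}\label{prop:agent}
Let $S=g(Z_1)$, where $g$ is Lipschitz with $b_0\le g'\le b_1$ a.e. Then type $i$ has a unique optimal effort, and it satisfies $y_i(b_0)\le\theta_i\mu_t\le y_i(b_1)$. For a linear contract,
\begin{equation}\label{eq:linear}
V_i(a,b)=a+G_i(b)-\tfrac r2b^2,\qquad
\pi_i(a,b)=(1-b)y_i(b)-a=f_i(b)-V_i(a,b).
\end{equation}
\end{proposition}

\begin{proof}
Let $H$ be a Lipschitz function that equals $G_i(b)-rb^2/2$ on $[b_0,b_1]$. Under the driftless measure, the backward equation
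\[
Y_t=g(Z_1)+\int_t^1H(\beta_s)\,\dd s-\int_t^1\beta_s\,\dd Z_s
\]
has a unique square-integrable solution, which depends continuously in $L^2$ on the data \citep{EPQ}. For smooth $g$ and $H$, differentiating the equation shows that $\beta_t$ is a conditional expectation of $g'(Z_1)$ under an equivalent measure (ibid., Proposition 5.3). Hence $b_0\le\beta\le b_1$, and this extends to the general case by mollification. Under any effort $\mu$,
\[
\e^{-\rho(S-\int c(\mu)\,\dd t)}
=\e^{-\rho Y_0}\,\mathcal E\Big(-\rho\sigma\!\int\!\beta\,\dd W\Big)_1
\exp\Big(\rho\int_0^1\big[G_i(\beta_t)-\beta_t\theta_i\mu_t+c(\mu_t)\big]\dd t\Big).
\]
The last integrand is nonnegative and vanishes only for $\mu_t=m(\theta_i\beta_t)$. This effort is therefore the unique optimum, and $V_i(S)=Y_0$. For a linear contract, $\beta\equiv b$.
\end{proof}

By \eqref{eq:linear}, linear contracts have the \emph{single-crossing property}: for $i<j$, the difference $V_j(a,b)-V_i(a,b)=G_j(b)-G_i(b)$ is zero for $b\le0$ and strictly increasing for $b\ge0$.

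\begin{proposition}\label{prop:bound}
Every feasible menu satisfies $\pi_i\le s_i-V_i(S_i)$. In particular, $\Pi\le\sum_ip_i(s_i-w_i)$.
\end{proposition}

\begin{proof}
We work under $\mu=\mu^i$ and put $X=S_i-\int_0^1c(\mu_t)\,\dd t-V_i(S_i)$, so that $\E\,\e^{-\rho X}=1$. By martingale representation,
\[
\E[\e^{-\rho X}\mid\mathcal F_t]=\e^{-\rho X_t},\qquad
X_t=\sigma\int_0^t\beta_s\,\dd W_s+\frac r2\int_0^t\beta_s^2\,\dd s,
\]
for some $\beta$ with $\int_0^1\beta_s^2\,\dd s<\infty$ a.s. The effort $\nu=\min\{\mu,m(\theta_i\beta)\}$ is admissible and does not improve on $\mu$. By Girsanov's theorem this means that
\[
1\le\E\Big[\mathcal E\Big(\int\Big(\frac{\theta_i(\nu-\mu)}\sigma-\rho\sigma\beta\Big)\dd W\Big)_1
\exp\Big(-\rho\int_0^1\big[\theta_i\beta(\nu-\mu)-c(\nu)+c(\mu)\big]\dd t\Big)\Big].
\]
The stochastic exponential is positive with mean at most one, and the last integrand is strictly positive wherever $\nu\ne\mu$. Hence $\nu=\mu$ a.e., so that $|\beta|\ge c'(\mu)/\theta_i$.

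Jensen's inequality gives $X_\tau\le\E[X\mid\mathcal F_\tau]$ for stopping times $\tau\le1$. By localization, $\E X\ge\frac r2\E\int_0^1\beta_t^2\,\dd t$. Therefore
\[
\pi_i+V_i(S_i)=\E\int_0^1[\theta_i\mu_t-c(\mu_t)]\,\dd t-\E X
\le\E\int_0^1f_i\big(c'(\mu_t)/\theta_i\big)\,\dd t\le s_i.\qedhere
\]
\end{proof}

\section{Linear contracts}\label{sec:linear}

\begin{proposition}\label{prop:guarantee}
Assume (A1), (A2) and \eqref{eq:rival}, with at most $n$ types, $n\ge2$. There is a feasible menu of linear contracts, not depending on the probabilities $p_i$, such that
\[
\pi_i\ge\min\{R_n,1-\lambda\}\,(s_i-w_i)\qquad\text{for every }i.
\]
\end{proposition}

Together with Proposition \ref{prop:bound}, this gives the lower bound in Theorem \ref{thm}. The guarantee holds type by type, so the principal need not know the probabilities.

The menu is built from the lowest type upwards. We measure payoffs relative to the most recent outside contract that gives a binding participation constraint. Of the value created beyond that contract, the $j$-th type from there on receives at most a share $\kappa_j$. The first two lemmas provide these shares.

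\begin{lemma}\label{lem:rec}
The numbers $\ell_n$ are well defined, and $0=\ell_1<\ell_2<\dots<1/2$. For $\ell\in[\ell_n,1/2]$, the recursion \eqref{eq:rec} gives $\kappa_0<\dots<\kappa_{n-1}\le\ell$. With $\delta=1/2-\ell$ and $d_j=1/2-\kappa_j$, we then have
\begin{equation}\label{eq:d}
d_{j-1}-d_j=\delta+d_j^2+d_{j-1}^2,\qquad d_{j-1}-\delta\le4d_j,\qquad 1\le j\le n-1.
\end{equation}
Moreover, $1/2-\ell_n\sim\pi^2/(8n^2)$.
\end{lemma}

\begin{proof}
The identity in \eqref{eq:d} is a rearrangement of $(1-\kappa_j)^2+\kappa_{j-1}^2=\ell$, and it holds whenever $\kappa_j$ is defined. At $\ell=1/2$, induction gives $\kappa_j<1/2$ for all $j$. Thus $\kappa_j>\kappa_{j-1}$ in all cases. By induction, each $\kappa_j$ is also continuous and nonincreasing in $\ell$.

Suppose that $\ell_n$ has been found. Then $\kappa_n$ is defined exactly on $[\ell_n,1/2]$. The function $\kappa_n-\ell$ is strictly decreasing there, positive at $\ell_n$ and negative at $1/2$. Its zero is $\ell_{n+1}$.

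Since $d_{j-1}^2\le d_{j-1}/2$, the identity yields $d_{j-1}-\delta\le2d_j+\delta+2d_j^2$. This is at most $4d_j$, because $\delta\le d_j\le1/2$.

Finally, take $\ell=\ell_n$, so that $d_0=1/2$ and $d_{n-1}=\delta$. Summing the identity gives $\delta\le1/(2n)$, and hence
\[
\int_\delta^{1/2}\frac{\dd x}{\delta+2x^2}\sim\frac\pi{\sqrt{8\delta}}.
\]
On $[d_j,d_{j-1}]$, the ratio of $\delta+2x^2$ to $d_{j-1}-d_j$ differs from one by at most $2d_{j-1}$. Fix a small $\varepsilon>0$. Each interval with $d_{j-1}\le\varepsilon$ contributes $1+O(\varepsilon)$ to the integral. By \eqref{eq:d} there are at most $\varepsilon^{-2}$ other intervals, and they lie in $[\varepsilon/5,1/2]$, so their contribution is bounded in $n$. Thus $n\sim\pi/\sqrt{8\delta}$.
\end{proof}

\begin{lemma}\label{lem:schedule}
Let $n\ge2$ and $\ell_n\le\lambda<1$. There are numbers $0\le\kappa_0\le\dots\le\kappa_{n-1}\le\lambda$, with $\kappa_0\in\{0,\lambda\}$ and $\kappa_1>0$, and numbers $u_j\in[\kappa_j,1]$, such that for $1\le j\le n-1$
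\begin{enumerate}[(a)]
\item $\lambda u_j\le\kappa_j$,
\item $(1-\kappa_j)^2+\kappa_{j-1}^2\le\lambda$,
\item $(1-u_j)^2+\kappa_{j-1}^2+\lambda^2(\lambda-\kappa_{j-1})\le\lambda$,
\item $(u_j-\kappa_j)^2\le(\kappa_j-\kappa_{j-1})(\kappa_j+\kappa_{j-1}-\lambda^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\lambda\ge1/2$, take all the numbers equal to $\lambda$. Otherwise use \eqref{eq:rec} with $\ell=\lambda$, so that (b) is an equality and $\kappa_j\ge1-1/\sqrt2>1/4$ for $j\ge1$. Put
\[
t=\lambda-\kappa_{j-1}=d_{j-1}-\delta\ge0,\qquad u_j=\kappa_j+\frac t{6-4\kappa_j}.
\]
By \eqref{eq:d}, $u_j\le\kappa_j+d_j=1/2$. This gives (a). It also gives (c), because
\[
(1-\kappa_j)^2-(1-u_j)^2\ge(u_j-\kappa_j)(3/2-\kappa_j)=t/4\ge\lambda^2t.
\]
For (d), note that $\kappa_j-\kappa_{j-1}\ge d_{j-1}^2\ge t^2$ by \eqref{eq:d}. It therefore suffices to show that $(\kappa-1/4)(6-4\kappa)^2\ge1$ for $\kappa\in[1-1/\sqrt2,1/2]$. The left-hand side is increasing on this interval and equals one at its left endpoint.
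\end{proof}

Next we express payoffs relative to an outside contract. Fix $\hat C_k=(\hat a,\hat b)$ with $\hat b<1$, and fix a type $i\ge k$. We parametrize slopes $b\ge0$ by $z=(1-\hat b)y_i(b)$ and write $b=\phi(z)$. By (A1) and (A2), $\phi$ is strictly increasing, convex and $C^1$, with $\phi(0)=0$. Define
\begin{gather*}
\hat z=(1-\hat b)y_i(\hat b),\qquad D=\hat a-\tfrac r2\hat b^2,\\
\psi(z)=\frac{(\phi(z)-\hat b)^+}{1-\hat b},\qquad
K(z)=\int_0^z\psi(x)\,\dd x+\frac r2\phi(z)^2 .
\end{gather*}
The derivative $K'=\psi+r\phi\phi'$ is continuous and increases strictly from $0$ to $\infty$.

By \eqref{eq:linear},
\[
f_i(b)-V_i(\hat C_k)=z-D-\tfrac r2b^2-\big[(b-\hat b)y_i(b)-G_i(b)+G_i(\hat b)\big].
\]
The bracket is nonnegative by convexity of $G_i$. For $b\ge\hat b$, integration by parts shows that it equals $\int_0^z\psi$. Since $w_i\ge V_i(\hat C_k)$, we obtain
\begin{align}
s_i-w_i&\le\max_{z\ge0}\{z-K(z)\}-D,\label{eq:bench}\\
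\pi_i(a,b)&=z-K(z)-D-\xi\qquad\text{if }b\ge\hat b,\label{eq:profit}
\end{align}
where $\xi=V_i(a,b)-V_i(\hat C_k)$ is the rent in excess of the outside contract. Furthermore, \eqref{eq:rival} gives $\hat a\le(\lambda-\hat b)y_k(\hat b)\le\lambda\hat z$, and $K(\hat z)=r\hat b^2/2$. Hence
\begin{equation}\label{eq:D}
D\le\lambda\hat z-K(\hat z).
\end{equation}
The following lemma uses (A2) to replace $K$ by a quadratic.

\begin{lemma}\label{lem:tangent}
Let $z_0>0$, $u=K'(z_0)$, $B=K(z_0)/u^2$ and $N=z_0-2Bu-D$. Then
\begin{enumerate}[(i)]
\item $v(z-D)-K(z)\le vN+v^2B$ for all $v,z\ge0$;
\item $N\ge-\lambda^2B$;
\item $N\ge0$ if $\psi(z_0)\ge\lambda u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P(z)=\int_0^z\psi$. For $z>\hat z$, the convex function $\psi$ lies above the positive part of its tangent at $z$, so that $P(z)\ge\psi(z)^2/(2\psi'(z))$. This says that $(\sqrt P)''\ge0$ on $(\hat z,\infty)$. As $P$ vanishes on $[0,\hat z]$, the function $\sqrt P$ is convex. Hence so is $\sqrt K$, which is the Euclidean norm of the pair $(\sqrt P,\sqrt{r/2}\,\phi)$ of nonnegative convex functions.

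Put $A=z_0-2Bu=N+D$. The tangent of $\sqrt K$ at $z_0$ is $(z-A)/(2\sqrt B)$. Thus $K(z)\ge((z-A)^+)^2/(4B)$, and so $vz-K(z)\le vA+v^2B$. This is (i).

Convexity also gives $2P(z_0)\le(z_0-\hat z)\psi(z_0)$ and $\phi(z_0)\le z_0\phi'(z_0)$. Therefore
\[
uA=z_0K'(z_0)-2K(z_0)\ge\hat z\,\psi(z_0)\ge0 .
\]
By \eqref{eq:D}, $D\le\lambda A+\lambda^2B\le A+\lambda^2B$, which is (ii). If $\psi(z_0)\ge\lambda u$, then $A\ge\lambda\hat z\ge D$, which is (iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:guarantee}]
If $\lambda=1$, offer the outside contracts. Condition \eqref{eq:rival} is preserved when $\lambda$ increases, so we may assume $\ell_n\le\lambda<1$. We take $\kappa_j,u_j$ from Lemma \ref{lem:schedule} and show that $\pi_i\ge(1-\lambda)(s_i-w_i)$.

\medskip\noindent\emph{Step 1: a class of feasible menus.}
We construct $C_1,C_2,\dots$ in turn. Type $i$ \emph{opens a block} if $i=1$ or $V_i(C_{i-1})\le w_i$, and her \emph{base contract} is then $\hat C_i$. Otherwise she joins the block of type $i-1$, and her base contract is $C_{i-1}$. The contract $C_i=(a_i,b_i)$ is obtained from the base contract by weakly raising the slope and adjusting the fixed wage so that $V_i$ is unchanged.

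Every such menu is feasible. By construction, $V_i(C_i)\ge w_i$ and $V_i(C_i)\ge V_i(C_{i-1})$. By single crossing, a type $l<i$ weakly prefers the base contract to $C_i$. By \eqref{eq:rival} or by induction on $i$, she weakly prefers $C_l$ to the base contract. So no type imitates a higher one. The two constraints between types $i-1$ and $i$ now imply $b_i\ge b_{i-1}$. Hence all types $l\ge i$ weakly prefer $C_i$ to $C_{i-1}$, and no type imitates a lower one.

\medskip\noindent\emph{Step 2: the slopes.}
Let type $k$ open a block, with $\hat C_k=(\hat a,\hat b)$. If $\pi_k(\hat C_k)\ge(1-\lambda)(s_k-w_k)$, put $C_k=\hat C_k$. By \eqref{eq:rival}, the next type then opens a new block. Otherwise,
\begin{equation}\label{eq:short}
(1-\lambda)y_k(\hat b)\le\pi_k(\hat C_k)<(1-\lambda)(s_k-w_k).
\end{equation}
By \eqref{eq:s} this forces $\hat b<1$, so the notation above applies to each member of the block.

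Let $i=k+j-1$ be the $j$-th member. If $j\le n-1$, let $z_0$ be the smallest $z$ at which $\psi(z)\ge\kappa_j$ or $K'(z)\ge u_j$. If $j=n$, define $z_0$ by $K'(z_0)=1$. Let $z_1\ge\hat z$ correspond to the slope of the base contract, and set
\[
b_i=\phi(\max\{z_0,z_1\}).
\]

\medskip\noindent\emph{Step 3: two inequalities.}
Take $u,B,N$ from Lemma \ref{lem:tangent} and put
\[
T=(1-\kappa_{j-1})N+(2u-u^2-\kappa_{j-1}^2)B.
\]
We claim that
\begin{align}
T&\ge(1-\lambda)(s_i-w_i),\label{eq:T1}\\
T&\ge(1-\kappa_j)(z_0-D)\qquad\text{if }j\le n-1.\label{eq:T2}
\end{align}
By \eqref{eq:bench} and (i) with $v=1$, we have $s_i-w_i\le N+B$. For \eqref{eq:T1} it thus suffices that
\[
T-(1-\lambda)(N+B)=(\lambda-\kappa_{j-1})N+\big(\lambda-(1-u)^2-\kappa_{j-1}^2\big)B
\]
is nonnegative. There are three cases.
\begin{itemize}
\item If $j=n$, then $u=1$, and the expression is at least $(\lambda-\kappa_{j-1})(N+B)$, which is nonnegative by (ii).
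\item If $j<n$ and $u=u_j$, it is nonnegative by (ii) and (c).
\item If $j<n$ and $u<u_j$, then $u\ge\psi(z_0)=\kappa_j\ge\lambda u$ by (a). Hence $N\ge0$ by (iii), and the coefficient of $B$ is nonnegative by (b).
\end{itemize}
In the last two cases $\kappa_j\le u\le u_j$. Since $z_0-D=N+2Bu$,
\[
T-(1-\kappa_j)(z_0-D)=(\kappa_j-\kappa_{j-1})N+\big(\kappa_j^2-\kappa_{j-1}^2-(u-\kappa_j)^2\big)B.
\]
This is nonnegative by (ii) and (d), which proves \eqref{eq:T2}.

\medskip\noindent\emph{Step 4: induction along the block.}
We show by induction on $j$ that $\pi_i(C_i)\ge T$ and, if $j\le n-1$, that
\begin{equation}\label{eq:inv}
\pi_l(C_i)\ge(1-\kappa_j)\big[(1-\hat b)y_l(b_i)-D\big]\qquad\text{for all }l\ge i.
\end{equation}
In view of \eqref{eq:T1}, this will complete the proof.

Type $i$ has the same excess rent $\xi$ under $C_i$ as under her base contract, and
\begin{equation}\label{eq:rent}
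\xi\le\kappa_{j-1}N+\kappa_{j-1}^2B.
\end{equation}
For $j=1$ we have $\xi=0$, and \eqref{eq:rent} follows from $\kappa_0\in\{0,\lambda\}$ and (ii). For $j\ge2$, equation \eqref{eq:profit} and inequality \eqref{eq:inv} for $C_{i-1}$ give $\xi\le\kappa_{j-1}(z_1-D)-K(z_1)$, and (i) applies.

Suppose that $z_1\le z_0$. By \eqref{eq:profit} and \eqref{eq:rent},
\[
\pi_i(C_i)=N+(2u-u^2)B-\xi\ge T.
\]
If $j\le n-1$, then \eqref{eq:T2} gives \eqref{eq:inv} for $l=i$. By \eqref{eq:linear}, the left side of \eqref{eq:inv} minus the right side is an affine function of $y_l(b_i)$ with coefficient
\[
(1-b_i)-(1-\kappa_j)(1-\hat b)=(1-\hat b)\big(\kappa_j-\psi(z_0)\big)\ge0.
\]
Since $y_l(b_i)$ increases with $l$, \eqref{eq:inv} holds for all $l\ge i$.

Suppose next that $z_1>z_0$ and $j\ge2$. Then $C_i=C_{i-1}$, and \eqref{eq:inv} for $C_{i-1}$ gives
\[
\pi_i(C_i)\ge(1-\kappa_{j-1})(z_0-D)=T+(u-\kappa_{j-1})^2B\ge T.
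\]
Inequality \eqref{eq:inv} is inherited, because $\kappa_j\ge\kappa_{j-1}$ and its bracket is nonnegative by \eqref{eq:D}.

It remains to rule out $z_1>z_0$ with $j=1$. Here $i=k$ and $z_1=\hat z$. If $K'(\hat z)\le1$, then
\[
\pi_k(\hat C_k)=\hat z-K(\hat z)-D\ge z_0-K(z_0)-D\ge T
\]
by \eqref{eq:rent}, and \eqref{eq:T1} contradicts \eqref{eq:short}. If $K'(\hat z)>1$, the maximum in \eqref{eq:bench} is attained below $\hat z$. Using $D=w_k-G_k(\hat b)$, we find
\[
s_k-w_k\le\hat z-D=y_k(\hat b)-w_k-\big[\hat b\,y_k(\hat b)-G_k(\hat b)\big]\le y_k(\hat b),
\]
which again contradicts \eqref{eq:short}.
\end{proof}

\section{Kinked contracts}\label{sec:kinked}

We now show that the guarantee cannot be raised. Throughout, $\rho>0$ is arbitrary and fixed, and $\Sigma_i=G_i(1)$ is the first-best surplus of type $i$. When types are far apart and noise is small, capped bonuses extract almost all of this surplus.

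\begin{lemma}\label{lem:cap}
Assume (A1) and $w_i=0$ for all $i$. Let $0<\eta<1/2$, and suppose that $y_{i-1}(1)\le\eta\Sigma_i/2$ for $2\le i\le n$. If $\sigma$ is small enough, the kinked contracts
\[
S_i=\min\{Z_1,y_i(1)\}-(1-\eta)\Sigma_i
\]
form a feasible menu with $\pi_i\ge(1-\eta)\Sigma_i$.
\end{lemma}

\begin{proof}
Optimal efforts exist by Proposition \ref{prop:agent}, and $Z_1-S_i\ge(1-\eta)\Sigma_i$ on every path. Under $S_i$ and the constant effort $m(\theta_i)$, type $i$ has net income $\eta\Sigma_i+\min\{\sigma W_1,0\}$. Hence $V_i(S_i)\ge\eta\Sigma_i/2$ for small $\sigma$. A contract $S_j$ with $j<i$ pays at most $y_j(1)\le\eta\Sigma_i/2$. For $j>i$, we have $V_i(S_j)\le\Sigma_i-(1-\eta)\Sigma_j<0$, because $\Sigma_i\le y_{j-1}(1)\le\eta\Sigma_j/2$.
\end{proof}

In the next two propositions $c(\mu)=\e^\mu-1-\mu$, so that $m(x)=\ln(1+x)$. The output of a very low type is then nearly proportional to her bonus rate, while that of a very high type hardly depends on it.

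\begin{proposition}\label{prop:Rn}
Let $n\ge2$. There are instances with $n$ types and zero reservation utilities in which the ratio of $\Pi^\lin$ to the profit of a feasible kinked menu is arbitrarily close to $R_n$.
\end{proposition}

\begin{proof}
Let $\theta_i=\varepsilon^{n-i}$ for $i<n$ and $\theta_n=1/\varepsilon$. As $\varepsilon\to0$, we have $y_{i-1}(1)=o(\Sigma_i)$ and, uniformly for $b\in[0,1]$,
\[
\frac{y_i(b)}{\Sigma_i}\to2b,\quad\frac{G_i(b)}{\Sigma_i}\to b^2\quad(i<n),
\qquad\frac{G_n(b)}{\Sigma_n}\to b .
\]
Consider a feasible linear menu. Let $x_i$ be the point of $[0,1]$ nearest to $b_i$, and let $x_0=0$. Then $f_i(b_i)\le(1-x_i)y_i(x_i)+G_i(x_i)\le\Sigma_i$. For $i\ge2$, (ICC), (PC) and single crossing give
\[
V_i(C_i)\ge V_i(C_{i-1})\ge G_i(x_{i-1})-\Sigma_{i-1}.
\]
Choose $p_i=\gamma\omega_i/\Sigma_i$, where the weights $\omega_i>0$ are fixed and $\gamma$ normalizes. Uniformly over menus and over $\sigma$, the profit is at most $\gamma(\Phi(x)+o(1))$, where
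\[
\Phi(x)=\sum_{i<n}\omega_i\,(2x_i-x_i^2-x_{i-1}^2)+\omega_n(1-x_{n-1}).
\]
Take $\kappa_j$ from \eqref{eq:rec} with $\ell=\ell_n$, and define the weights by
\[
\omega_1=1,\qquad\omega_{i+1}=\omega_i\frac{1-\kappa_i}{\kappa_i}\quad(i\le n-2),
\qquad\omega_n=2\omega_{n-1}(1-\kappa_{n-1}).
\]
The concave function $\Phi$ is then stationary at $x_i=\kappa_i$. At this point each weight is multiplied by $1-\ell_n=R_n$. Hence $\Pi^\lin\le(R_n+o(1))\,\gamma\sum_i\omega_i$.

For small $\varepsilon$ and then small $\sigma$, Lemma \ref{lem:cap} provides a kinked menu with profit at least $(1-\eta)\gamma\sum_i\omega_i$. Let $\eta\to0$. The ratio cannot fall below $R_n$, by Propositions \ref{prop:bound} and \ref{prop:guarantee}.
\end{proof}

In the second example it is the low type who wishes to imitate, as under the countervailing incentives of \citet{LS}. She is deterred by a steep penalty at output levels that the high type rarely reaches. The use of such penalties goes back to \citet{Mirrlees}.

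\begin{proposition}\label{prop:lambda}
Let $0<\lambda\le1$. There are instances with two types that satisfy \eqref{eq:rival} in which the ratio of $\Pi^\lin$ to the profit of a feasible kinked menu is arbitrarily close to $1-\lambda$. Moreover, $w_1=0$ and $w_2/s_2$ is arbitrarily small.
\end{proposition}

The case $\lambda=1$ shows that no positive guarantee holds for arbitrary type-dependent reservation utilities, even for those that are a negligible part of the surplus.

\begin{proof}
Fix $0<\eta<\min\{\lambda,1/4\}$. Let $\theta_1=1$, $p_2=\eta^3$ and $Q=y_2(1)$, and let $\theta_2\to\infty$. Then $Q\to\infty$. With $\Delta=G_2-G_1$, we have $y_2(b)/Q\to1$ and $\Delta(b)/Q\to b$ for each $b\in(0,1]$. Choose $\sigma$ such that
\[
\tfrac r2\eta^2=(\lambda-\eta)\,y_2(\eta).
\]
The outside contracts $\hat C_1=(0,0)$ and $\hat C_2=(r\eta^2/2-G_1(\eta),\,\eta)$ satisfy \eqref{eq:rival}, with $w_1=0$ and $0<w_2=\Delta(\eta)\le\eta Q$.

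Consider a feasible linear menu. If $b_2<\eta-\eta^2$, then
\[
V_1(C_1)\ge V_1(C_2)\ge\Delta(\eta)-\Delta(\eta-\eta^2)=(\eta^2+o(1))Q.
\]
The profit is then at most $(\eta^3-(1-\eta^3)\eta^2+o(1))Q$, which is negative. If $b_2\ge\eta-\eta^2$, then $\pi_1\le G_1(1)=o(Q)$ and $\pi_2\le Q-r(\eta-\eta^2)^2/2$. Thus
\begin{equation}\label{eq:linlambda}
\Pi^\lin\le p_2Q\,\big[1-(1-\eta)^2(\lambda-\eta)+o(1)\big].
\end{equation}

Now offer $S_1=0$ and
\[
S_2=\min\Big\{\tfrac r2\eta^4+2\eta Q+\eta^2Z_1,\ \ \tfrac r2-G_1(1)+Z_1\Big\}.
\]
The second piece is worth zero to type 1, so $V_1(S_2)\le0$. Let type 2 exert the constant effort $m(\theta_2\eta^2)$, whose cost is at most $\eta^2y_2(\eta^2)$. Under this effort, the first piece has certainty equivalent at least $2\eta Q$. The second has certainty equivalent at least $(1-\eta^2)y_2(\eta^2)-G_1(1)$, which exceeds $2\eta Q$ for large $\theta_2$. Since $\e^{-\rho\min\{x,x'\}}\le\e^{-\rho x}+\e^{-\rho x'}$, it follows that
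\[
V_2(S_2)\ge2\eta Q-\frac{\ln2}\rho\ge w_2>V_2(S_1)
\]
for large $\theta_2$. The menu is therefore feasible.

By Proposition \ref{prop:agent}, the optimal effort of type 2 yields $\E Z_1\ge y_2(\eta^2)$. Bounding $S_2$ by its first piece gives
\[
\pi_2\ge(1-\eta^2)y_2(\eta^2)-\tfrac r2\eta^4-2\eta Q\ge(1-2\eta-2\eta^2-o(1))Q,
\]
while $\pi_1=0$. Compare this with \eqref{eq:linlambda} and let $\eta\to0$. The ratio is then at most $1-\lambda+o(1)$. It is at least $1-\lambda-o(1)$, because the outside contracts earn at least $p_2(1-\lambda)y_2(\eta)$ and $\pi_2\le Q$. The last assertion follows from $s_2\ge\pi_2$ and $w_2\le\eta Q$.
\end{proof}

Zero reservation utilities satisfy \eqref{eq:rival} for every $\lambda$. Propositions \ref{prop:Rn} and \ref{prop:lambda} therefore complete the proof of Theorem \ref{thm}. Our last result shows what happens without convexity of marginal cost.

\begin{proposition}\label{prop:noA2}
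Over all instances with at most $n$ types that satisfy (A1), $w_i=0$ for all $i$ and $\Pi>0$, the infimum of $\Pi^\lin/\Pi$ is $1/n$.
\end{proposition}

\begin{proof}
Fix $k$ and take the linear contract with $V_k=0$ whose slope $b\in[0,1]$ maximizes $f_k$. Give it to the types $i\ge k$, and give $(0,0)$ to the others. This menu is feasible by single crossing, and it earns at least $p_ks_k$ by \eqref{eq:linear}. Choosing the best $k$ and applying Proposition \ref{prop:bound} gives $\Pi^\lin\ge\Pi/n$.

Conversely, let $\theta_i=i$, $\delta_i=\varepsilon^{n+1-i}$ and $M_i=\varepsilon^{-(n+1)i}$. For small $\varepsilon$, there is a smooth unbounded function $m$ on $[0,\infty)$ with $m'>0$, $m(0)=0$ and
\[
m(i-2i\delta_i)=2M_{i-1},\qquad m(i-i\delta_i)=M_i/2,\qquad m(i)=M_i,\qquad1\le i\le n.
\]
Let $c'=m^{-1}$. Then $\Sigma_i\ge i\delta_iM_i/2\ge M_{i-1}/(2\varepsilon)$. Hence $y_{i-1}(1)$ and $y_i(1-2\delta_i)$ are both $o(\Sigma_i)$, and for $j<i$
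\[
\Sigma_i-G_i(1-2\delta_j)\le2\delta_j\,iM_i\le4\varepsilon\Sigma_i .
\]
In a feasible linear menu, a type with $b_i<1-2\delta_i$ yields $\pi_i\le y_i(b_i)=o(\Sigma_i)$. If $j$ is the first type with $b_j\ge1-2\delta_j$, then each type $i>j$ obtains at least $G_i(1-2\delta_j)-\Sigma_j=(1-o(1))\Sigma_i$ by imitating her. So $\pi_i\le o(\Sigma_i)$ for all types but at most one, uniformly in $\sigma$. With $p_i=\gamma/\Sigma_i$, this gives $\Pi^\lin\le(1+o(1))\gamma$. By Lemma \ref{lem:cap}, $\Pi\ge(1-\eta)n\gamma$ for small $\varepsilon$ and $\sigma$, and $\eta$ is arbitrary.
\end{proof}

\end{document}
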